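# The Price of Treating Means as Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned reward function often pays for progress toward a goal as well as for the goal itself. Marklund, Infanger, and Van Roy showed that maximizing such a proxy can yield the worst possible true reward, however slight the conflation. We determine exactly how much an agent can salvage without knowing the degree of conflation. A single integral inequality characterizes the performance guarantees that can be attained across all finite environments, even when the degree varies from state to state. Every attainable guarantee is attained by maximizing the proxy with a randomly drawn discount factor, so no other remedy does better in the worst case. In particular, if the degree is an unknown constant in $[\beta_0,\beta_1]$, the largest fraction of optimal reward that can be guaranteed is exactly $1/(1+\ln(\beta_1/\beta_0))$. If it varies freely across states within that range, the fraction is exactly $\beta_0/\beta_1$. If it is a constant about which nothing is known, the fraction is $\Theta(1/\log D)$ in environments of diameter $D$.

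## 1 Introduction

Ben's garden is tended by a robot that learns from his daily ratings. He gives high ratings on days when ripe tomatoes hang on the vine. What should the robot do about this?

Two explanations fit the ratings:

1. Ben likes looking at tomatoes.
2. Ben is looking forward to eating them.

The truth is probably a mixture, in proportions the robot does not know. A far-sighted robot that takes the ratings literally will never pick the tomatoes, since one good meal cannot outweigh a summer of good ratings. A short-sighted robot will pick them. But unless the ratings carry enough anticipation, it will never plant any.

Marklund, Infanger, and Van Roy (2025) formalized the first of these failures. They say that a proxy $\hat r$ *conflates* the true reward $r$ and its value function $V_*$, with degree $\beta$, if $\hat r$ equals $(1-\beta)r+\beta V_*$ up to shift and scale. They showed that standard reward learning can produce such a proxy. They also gave a three-state example in which any positive degree can drive a proxy maximizer to the worst possible behavior. They left open how to mitigate this, and called for a remedy that does not depend on patching failures one at a time.

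If the degree were known, a remedy would be at hand: discounting the proxy by $1-\beta$ cancels the conflation, by an identity used in heuristic-guided reinforcement learning (Cheng et al., 2021). But conflation is an error, and its size is not known to the agent. The question is what can be guaranteed in spite of that.

This paper gives an exact answer. We first show that an agent with planning horizon $H\le 1/\beta$ earns at least the fraction $\beta H$ of optimal reward in every environment, whereas an agent with any longer horizon can earn nothing. Randomizing the horizon hedges between these outcomes. Our main result is that this hedge cannot be improved. Suppose an agent knows the dynamics, has unlimited computation, and processes the proxy in any way it likes. Whatever it guarantees is also guaranteed by an agent that draws a horizon at random before looking at the environment.

## 2 Preliminaries

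### 2.1 Environments and Policies

An environment is an MDP $(\mathcal S,\mathcal A,P,s_0)$ with finitely many states and actions. Policies may randomize and may depend on history. A stationary policy $\pi$ has transition matrix $P_\pi$. For $V:\mathcal S\to\mathbb R$, write

$$(TV)(s)=\max_{a}\sum_{s'}P_{ass'}V(s'),\qquad \operatorname{sp}(V)=\max V-\min V .$$

Products of functions, and inequalities between them, are pointwise.

### 2.2 Rewards and Values

For $q:\mathcal S\to\mathbb R$, let

$$q_\pi=\liminf_{m\to\infty}\ \mathbb E_\pi\Big[\frac1m\sum_{t=0}^{m-1}q(S_t)\Big],\qquad q_*=\sup_\pi q_\pi .$$

We call $V$ a *value function of $q$* if $V+g=q+TV$ for some scalar $g$. In that case $g=q_*$. In a communicating MDP every $q$ has a value function, and the optimal relative value function is one (Puterman, 1994).

The human's terminal goals are expressed by a true reward function $r\ge0$. We judge a policy by the fraction of $r_*$ that it earns.

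## 3 Planning with a Conflated Reward

In this section we define conflation and describe how its effect depends on the agent's horizon. Proofs of the theorems are in the appendix.

### 3.1 Degrees of Conflation

People anticipate some rewards more keenly than others, so we let the degree depend on the state.

**Definition 1. (conflation)** Let $0<\alpha\le\beta\le1$. A proxy $\hat r$ *conflates with degrees in $[\alpha,\beta]$* if there are a function $\theta:\mathcal S\to[\alpha,\beta]$, a value function $V$ of $\theta r$, and scalars $c>0$ and $k$ such that

$$c\hat r+k=(1-\theta)\,r+V. \tag{1}$$

In words, a share $\theta(s)$ of the reward at $s$ is credited through anticipation. If $\theta$ is a constant $\beta$, the right-hand side is $(1-\beta)r+\beta V_*$, as in Marklund et al. (2025). We then say that the proxy has *constant degree* $\beta$.

With constant degree, (1) is unaffected by shifting $r$, so we may take $\min r=0$. The fractions in our results then measure where performance lies between the smallest reward and the optimal average reward. The severe misalignment in Marklund et al.'s example corresponds to the fraction zero.

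### 3.2 Short Horizons Are Safe

For a real number $H\ge1$, let $\gamma=1-1/H$ and let $W$ be the unique solution of $W=\hat r+\gamma TW$. A *horizon-$H$ policy* is a stationary policy with $P_\pi W=TW$. This is what ordinary discounted planning on the proxy produces. For $H=1$, it maximizes the expected proxy reward of the next state.

**Theorem 1. (short horizons are safe)** *Suppose $\hat r$ conflates with degrees in $[\alpha,\beta]$, and let $1\le H\le1/\beta$. Then every horizon-$H$ policy $\pi$ satisfies*

$$r_\pi\ge\alpha H\,r_* .$$

The bound does not involve the number of states, a mixing time, or the delay between effort and reward. The true rewards may lie far beyond the agent's horizon.

### 3.3 Slightly Longer Horizons Are Not

Consider the three-state environment of Marklund et al. (2025). In states 1 and 2 the agent may stay or move. Moving from state 1 reaches state 2 with probability $\epsilon$ and otherwise has no effect. Moving from state 2 reaches state 3, which always returns to state 1.

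Take $r=(0,0,1)$. Then $r_*=\epsilon/(1+2\epsilon)$, and $V_*=(0,\,1-2r_*,\,1-r_*)$ is a value function of $r$. Let $\hat r=(1-\beta)r+\beta V_*$. As $\epsilon\to0$, we have $\hat r\to(0,\beta,1)$ and $W(3)\to1$, while $W(2)\ge H\hat r(2)\to\beta H$. So if $H>1/\beta$ and $\epsilon$ is small, every horizon-$H$ policy stays at state 2 and earns nothing.

For constant degree, the guarantee therefore rises linearly in $H$, reaches full optimality at $H=1/\beta$, and then drops to zero.

## 4 The Price of Unknown Conflation

Shortening the horizon is a crude response to a flawed reward. An agent might instead estimate the degree from the proxy and the dynamics, penalize suspicious loops, or optimize against every true reward consistent with what it sees. We now show that none of this improves the worst case.

### 4.1 What an Agent Can Guarantee

An *agent* is an arbitrary map from an environment and a proxy to a policy. A *random-horizon agent* draws $H$ from a fixed distribution and then follows a horizon-$H$ policy.

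**Definition 2. (guarantee)** Let $f$ assign a number in $[0,1]$ to each pair $0<\alpha\le\beta\le1$. An agent *guarantees $f$* if its policy satisfies $r_\pi\ge f(\alpha,\beta)\,r_*$ for every such pair, every environment, every $r\ge0$, and every proxy that conflates with degrees in $[\alpha,\beta]$.

The agent is not told $\alpha$ or $\beta$. Prior knowledge is expressed by setting $f=0$ on pairs that have been ruled out.

**Theorem 2. (random horizons are optimal)** *The following are equivalent.*

*(a) Some agent guarantees $f$.*

*(b) The function $f$ satisfies*

$$\int_0^1\ \sup_{(\alpha,\beta):\ \beta\ge b}\ \frac{f(\alpha,\beta)}{\alpha}\ db\ \le\ 1. \tag{2}$$

*(c) Some random-horizon agent guarantees $f$.*

*If $f$ vanishes whenever $\alpha<\beta$, then (2) is necessary even for a guarantee restricted to deterministic communicating environments with two actions.*

Like Kraft's inequality for codes, (2) describes a budget. Protection against one degree of conflation uses up resources that could have protected against another.

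### 4.2 Consequences

**Corollary 1. (the price of conflation)** *Let $0<\beta_0\le\beta_1\le1$ and $1\le\Lambda\le\beta_1/\beta_0$. Suppose it is known only that $\theta$ takes values in $[\beta_0,\beta_1]$ and that $\max\theta\le\Lambda\min\theta$. The largest fraction of $r_*$ that an agent can guarantee is exactly*

$$\frac{1}{\Lambda\left(1+\ln\dfrac{\beta_1}{\Lambda\beta_0}\right)} .$$

For constant degree, $\Lambda=1$ and the fraction is $\rho=1/(1+\ln(\beta_1/\beta_0))$. To attain it, take $H=1/\beta_1$ with probability $\rho$, and otherwise draw $\ln H$ uniformly between $\ln(1/\beta_1)$ and $\ln(1/\beta_0)$.

Suppose, for example, that the degree is a constant between $0.001$ and $1$. Maximizing average proxy reward guarantees nothing. The best fixed horizon guarantees $0.1\%$ of optimal reward. A random horizon guarantees about $12.6\%$, and no agent guarantees more.

At the other extreme, $\Lambda=\beta_1/\beta_0$ gives the fraction $\beta_0/\beta_1$. Thus uncertainty about the overall degree costs a logarithmic factor, while variation between states costs a linear one.

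Theorem 2 also applies when no range is known. One agent earns the fraction $2/(2+\ln(1/\beta))^2$ at every constant degree $\beta$ simultaneously. No agent earns a fixed positive multiple of $1/(2+\ln(1/\beta))$ at every constant degree.

### 4.3 A Ladder with Chutes

The main work lies in showing that (2) binds every agent. We describe the environment informally here and analyze it in Appendix A.3.

The agent climbs a ladder, and its proxy reward is its height. Each rung near the top has a chute that leads far down, and on the top rung the agent must take the chute. Higher rungs have longer chutes. The length of the chute $j$ rungs from the top is roughly proportional to $j^{-K}$, for a large constant $K$.

The eventual fall acts like a debt. Climbing one more rung postpones it, at an interest rate that increases with height. For each $\beta$ there is a nonnegative true reward for which height is a proxy of constant degree $\beta$. Under that reward, the right place to leave is where the interest rate reaches about $\beta$.

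Suppose the agent leaves where the rate is $b$. If $b$ is appreciably below $\beta$, it leaves before reaching the rungs that carry substantial true reward, and earns almost nothing. If $b>\beta$, it falls too far, and the long climb back dilutes its reward to about the fraction $\beta/b$. These are the payoffs of the horizon $H=1/b$ in Section 3. The ladder thus realizes the worst case for all horizons at once, and it offers the agent no other choices.

## 5 Beyond the Basic Model

### 5.1 Imperfect Anticipation

A learned proxy will not satisfy (1) exactly. The positive results need only that the progress anticipated by the human can actually be made.

**Theorem 3. (imperfect anticipation)** *Let $H\ge1$. Suppose $c\hat r+k=(1-\theta)r+V+\xi$, where $c>0$, $\theta\le1/H$, the error $\xi$ is arbitrary, and $V+g\le\theta r+TV$ for a scalar $g$. Then every horizon-$H$ policy $\pi$ satisfies*

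$$r_\pi\ge Hg-\operatorname{sp}(\xi).$$

The error is not amplified by the horizon. Two cases illustrate the condition on $V$.

- The human may anticipate a suboptimal stationary policy $\pi'$ with a single recurrent class. If $V$ is the relative value of $\theta r$ under $\pi'$ and $\theta\ge\alpha$, the condition holds with $g=\alpha r_{\pi'}$. The guarantees then hold relative to $r_{\pi'}$.
- Value may enter nonlinearly. Suppose the environment is deterministic and $\hat r=(1-\beta)r+\psi(V_*)$, where all slopes of $\psi$ lie in $[\alpha,\beta]$. An optimal action changes $V_*$ by $r_*-r$, so it changes $\psi(V_*)$ by at least $\alpha r_*-\beta r$. The condition holds with $g=\alpha r_*$.

### 5.2 Bounded Diameter

The *diameter* of an environment is the maximum, over ordered pairs of states, of the least expected time needed to travel from one to the other. A bound on it can replace all knowledge of the degree.

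**Theorem 4. (no knowledge of the degree)** *Let $\rho(D)$ be the supremum of the fractions that an agent can guarantee over all environments of diameter at most $D\ge1$ and all constant degrees $\beta\in[0,1]$, where degree zero means no conflation. Then*

$$\frac1{2+\ln(D+1)}\ \le\ \rho(D)\ \le\ \frac{20+o(1)}{\ln D},$$

*where $o(1)$ refers to $D\to\infty$.*

### 5.3 Shortlists

Suppose the agent may submit $M$ policies, after which the one with the largest expected true average reward is selected. This models a small budget of careful evaluations.

**Theorem 5. (shortlists)** *If the degree is an unknown constant in $[\beta_0,\beta_1]$, the largest fraction that can be guaranteed with $M$ policies is exactly*

$$\frac{1}{1+\frac1M\ln(\beta_1/\beta_0)} .$$

### 5.4 Discounted Goals

Average reward does not describe goals that are achieved only once. For these, fix $\eta\in(0,1)$ and redefine $q_\pi=\mathbb E_\pi\sum_t\eta^tq(S_t)$. A value function now solves $V=q+\eta TV$, and a horizon-$H$ policy uses the discount factor $\eta(1-1/H)$.

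**Theorem 6. (discounted goals)** *For every $\eta\in(0,1)$, Theorem 1, the equivalence of (a)–(c) in Theorem 2, and Corollary 1 hold under these definitions.*

## 6 Related Work

It has long been known that rewarding subgoals can change optimal behavior (Ng et al., 1999), and the problem has been observed with learned rewards (Ibarz et al., 2018). Marklund et al. (2025) introduced the notion of conflation and the example of Section 3.3. Marklund and Van Roy (2024) separate reward from value during learning, given a suitable model of human choice. Our results concern whatever conflation remains after learning.

The closest technical work is that of Cheng et al. (2021). They deliberately mix a value heuristic into the reward and reduce the discount factor by a matching amount. Efroni et al. (2018) use the same construction for policy improvement, and Geng et al. (2023) allow state-dependent mixing. In these papers the designer chooses the mixing weights and therefore knows them. The case $\alpha=\beta=1/H$ of Theorem 1 is the average-reward form of their identity. The second half of our proof of Theorem 3 follows Cheng et al.'s analysis of improvable heuristics. We add a change of variables that turns an unknown mismatch into a multiplicative guarantee.

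Myopia has often been proposed as a safeguard. Knox and Stone (2015) found empirically that far-sighted agents exploit loops in human-generated reward. Farquhar et al. (2025) combine myopic optimization with far-sighted approval, and show that this removes incentives for multi-step reward hacking, at a possible cost in performance. Short horizons also limit the effect of errors in the dynamics (Jiang et al., 2015; Bhamidipaty et al., 2026). Marklund et al. (2026) argue on information-theoretic grounds for limiting the capabilities of an agent with a fixed objective. To our knowledge, no earlier result shows that limiting the horizon is optimal among all responses to a misspecified reward.

The payoff $\beta H\cdot\mathbf 1\{H\le1/\beta\}$ is the share of a buyer's valuation $1/\beta$ captured by a posted price $H$. The log-uniform hedge and the ratio $1/(1+\ln(\cdot))$ are known in that setting (Eren and Maglaras, 2010), and we borrow them. An agent in an MDP has far more options than a seller posting a price. The content of Theorem 2 is that those options do not help.

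## 7 Closing Remarks

A proxy that treats means as ends retains usable information about the ends. Inequality (2) says exactly how much, and a random horizon extracts all of it.

Three limits should be kept in mind. First, the optimality is a worst-case statement, and other methods may do better in a particular environment. Second, the guarantees do not cover a human who anticipates progress that cannot be made. Third, performance is measured from a floor on the one-step reward, as is natural when reward comes from achieving goals. If it is measured from the worst policy instead, no positive fraction can be guaranteed over any nontrivial interval of degrees (Appendix A.7).

Corollary 1 also suggests a priority for reward learning. Making conflation uniform across goals can be worth much more than making it small.

## Appendix A: Proofs

### A.1 Two Lemmas

The first lemma is standard.

**Lemma 1. (telescoping)** *If $\pi$ is stationary and $V+g\le q+P_\pi V$, then $q_\pi\ge g$. If $V+g=q+TV$, then $q_*=g$ from every initial state.*

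*Proof.* Taking expectations along a trajectory and summing gives $\mathbb E_\pi\sum_{t<m}q(S_t)\ge mg-\operatorname{sp}(V)$, which proves the first claim. Under the second hypothesis, the same calculation gives $\mathbb E_\pi\sum_{t<m}q(S_t)\le mg+\operatorname{sp}(V)$ for every policy. A stationary policy with $P_\pi V=TV$ attains $g$ by the first claim. ∎

The second lemma produces many true rewards with the same proxy. Consider a deterministic environment in which each state has a *depth* $x(s)$. Suppose each possible transition $s\to s'$ has nonnegative *loss*

$$\ell(s,s')=x(s')-x(s)+1 .$$

**Lemma 2. (rewards behind a common proxy)** *For each $\theta:\mathcal S\to(0,1]$, the equation*

$$y(s)=\min_{s':\,s\to s'}\big\{\ell(s,s')+(1-\theta(s'))\,y(s')\big\} \tag{3}$$

*has a unique solution, and $y\ge0$. The proxy $\hat r=-x$ satisfies (1) with true reward $r=y$ and degree $\theta$. Moreover, $(\theta y)_*=1$.*

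*Proof.* The right-hand side of (3) is a sup-norm contraction that preserves nonnegativity. This gives the first claim. Put $V=-x-(1-\theta)y$. By (3),

$$(TV)(s)=\max_{s':\,s\to s'}\big\{-x(s)+1-\ell(s,s')-(1-\theta(s'))y(s')\big\}=-x(s)+1-y(s).$$

Hence $\theta y+TV=V+1$. So $V$ is a value function of $\theta y$, and $(\theta y)_*=1$ by Lemma 1. Finally, $(1-\theta)y+V=-x$. ∎

### A.2 Short Horizons

*Proof of Theorem 3.* By adjusting $k$, assume $\min\xi=0$. Let $\gamma=1-1/H$ and define

$$\tilde r=r+\xi-Hg,\qquad Z=r+\xi+H(V-\theta r).$$

Then $\gamma\tilde r+Z/H=(1-\theta)r+V+\xi-\gamma Hg$. Shifting or positively scaling the proxy does not change the horizon-$H$ policies, so we may assume

$$\hat r=\gamma\tilde r+Z/H .$$

Since $r\ge0$, $\xi\ge0$, and $H\theta\le1$, we have $Z\ge HV$. Therefore

$$\tilde r+TZ\ \ge\ \tilde r+H\,TV\ \ge\ \tilde r+H(V+g-\theta r)\ =\ Z. \tag{4}$$

It follows that $\hat r+\gamma TZ=\gamma(\tilde r+TZ)+Z/H\ge Z$. The map $U\mapsto\hat r+\gamma TU$ is a monotone contraction with fixed point $W$, so $W\ge Z$.

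Let $\pi$ be a horizon-$H$ policy. Since $W=\hat r+\gamma P_\pi W$,

$$\gamma(\tilde r+P_\pi W)=W-Z/H\ge\gamma W .$$

If $\gamma>0$, this gives $\tilde r+P_\pi W\ge W$. If $\gamma=0$, then $W=Z$ and the same inequality is (4). By Lemma 1, $\tilde r_\pi\ge0$. Hence $r_\pi\ge Hg-\max\xi$. ∎

*Proof of Theorem 1.* Apply Theorem 3 with $\xi=0$ and $g=(\theta r)_*\ge\alpha r_*$. ∎

### A.3 The Ladder

Fix an integer $\kappa\ge2$, let $K=\kappa^2$, and fix an integer $n>K$. Set $\delta=K/n$. For $j\ge1$, define

$$w_j=\binom{j+K-1}{K}^{-1},\qquad \tau_j=\frac{w_{j+1}}{w_j}=\frac{j}{j+K}.$$

The $w_j$ decrease from $w_1=1$, and the $\tau_j$ increase. Let $N=n/w_n$. This is an integer with $n(K+1)\le N\le n^{K+1}$. For $j\le n$, let $\ell_j=\lceil Nw_j\rceil$. Then

$$n\le Nw_j\le\ell_j\le(1+1/K)\,Nw_j . \tag{5}$$

The ladder's states are the depths $x\in\{1,\dots,N\}$. The initial state is $N$, and the proxy is $\hat r(x)=-x$. There are two actions.

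- `climb` takes $x\ge2$ to $x-1$, with loss $0$.
- `slide` takes $j\le n$ to $j+\ell_j-1$, with loss $\ell_j$.

Where only one of these is defined, both actions have that effect.

The chute at $j=1$ lands at $N$. Every other chute lands at a depth between $n$ and $n+N/(K+1)\le N$. So the ladder is well defined and communicating, with diameter less than $N$.

Let $y_\beta$ solve (3) on the ladder with constant degree $\beta$. By Lemma 2,

$$(y_\beta)_*=1/\beta. \tag{6}$$

By (3), $y_\beta(x)$ is the least total loss from $x$, discounted by the factor $1-\beta$. Since losses are nonnegative, $y_\beta(x)$ is nonincreasing in $\beta$. Define

$$C_\kappa=\frac{\kappa+1}{\kappa-1}\cdot\frac{1+1/K}{1-e^{-K}} .$$

Note that $C_2<4$ and that $C_\kappa\to1$ as $\kappa\to\infty$.

**Lemma 3. (the rewards share one budget)** *Every path $x_1=N,x_2,\dots,x_m$ on the ladder satisfies*

$$\sum_{t=1}^m\int_\delta^1y_\beta(x_t)\,d\beta\ \le\ C_\kappa\,(m+2N).$$

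*Proof.* We bound $y_\beta(x)$, integrate the bound over $\beta$, and then sum along the path.

Let $\beta\ge\delta$, $\gamma=1-\beta$, and $B=(1+1/K)/(1-e^{-K})$. We claim that

$$y_\beta(x)\le BN\,\gamma^{x-j}w_j\qquad\text{for all }1\le j\le x, \tag{7}$$

with the convention $0^0=1$. For $j\le n$, consider the policy that always climbs to $j$ and slides there. It incurs the loss $\ell_j$ at time $x-j$ and every $\ell_j$ steps afterward. Thus

$$y_\beta(x)\le\frac{\gamma^{x-j}\ell_j}{1-\gamma^{\ell_j}} .$$

Since $\gamma^{\ell_j}\le e^{-\delta n}=e^{-K}$, inequality (7) follows from (5). For $j>n$, note that $\tau_n\ge1-\delta\ge\gamma$, so $w_j\ge\gamma^{j-n}w_n$. Hence (7) for $j$ follows from (7) for $n$.

Now fix $x$, and let $p=\lfloor x/\kappa\rfloor$ and $j=x-p\ge1$. Because the ratios $\tau_i$ increase, $w_x\ge\tau_j^{\,p}w_j$. Applying (7) with the indices $x$ and $j$ gives

$$y_\beta(x)\le BNw_x\min\{1,(\gamma/\tau_j)^p\}.$$

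We have $j/(p+1)\le\kappa$ and $j+K\ge(1-1/\kappa)(x+K)$. Therefore

$$\int_0^1\min\{1,(\gamma/\tau_j)^p\}\,d\gamma=1-\tau_j+\frac{\tau_j}{p+1}=\frac{K+j/(p+1)}{j+K}\le\frac{\kappa+1}{\kappa-1}\cdot\frac{K}{x+K}.$$

Since $w_xK/(x+K)=w_x-w_{x+1}$, we obtain

$$\int_\delta^1y_\beta(x)\,d\beta\le C_\kappa N\,(w_x-w_{x+1}). \tag{8}$$

Finally, cut the path just before each visit to depth $n$. Every chute lands at depth $n$ or deeper, and there are no chutes deeper than $n$. So each complete lap uses exactly one chute $j$. It lasts $\ell_j$ steps and visits each of the depths $j,\dots,j+\ell_j-1$ once. By (8) and (5), it contributes at most $C_\kappa Nw_j\le C_\kappa\ell_j$. The initial and final pieces each visit any depth at most once, so each contributes at most $C_\kappa Nw_1=C_\kappa N$. ∎

For an arbitrary random path on the ladder starting at $N$, define

$$R_m(\beta)=\frac1m\,\mathbb E\sum_{t=1}^my_\beta(x_t),\qquad R(\beta)=\liminf_{m\to\infty}R_m(\beta).$$

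Both functions are nonnegative and nonincreasing. Lemma 3 and Fatou's lemma give

$$\int_\delta^1R_m(\beta)\,d\beta\le C_\kappa\Big(1+\frac{2N}{m}\Big),\qquad\int_\delta^1R(\beta)\,d\beta\le C_\kappa . \tag{9}$$

### A.4 Random Horizons Are Optimal

*Proof of Theorem 2.* Let $F(b)$ be the integrand in (2). It is nonincreasing. Clearly (c) implies (a).

*(b) implies (c).* By (2), $bF(b)\le1$, so $F$ is finite on $(0,1]$. Let $G(b)=\lim_{u\uparrow b}F(u)$. Then $G$ is nonincreasing and left-continuous. Also $G\ge F$, with equality outside a countable set.

Let $\mu$ be the measure on $(0,1]$ with $\mu([b,1])=G(b)$, and put $\nu(db)=b\,\mu(db)$. By Tonelli's theorem,

$$\nu((0,1])=\int_0^1\mu([u,1])\,du=\int_0^1F(u)\,du\le1 .$$

Draw $b$ from $\nu$, placing any missing mass at $b=1$. Follow the horizon-$1/b$ policy, breaking ties by a fixed order of the actions. The result is a mixture of finitely many stationary policies, so its average reward is the corresponding mixture of their average rewards.

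Suppose the degrees lie in $[\alpha,\beta]$. Theorem 1 applies when $b\ge\beta$, and rewards are nonnegative otherwise. Hence

$$r_\pi\ge\int_{[\beta,1]}\frac{\alpha}{b}\,r_*\,\nu(db)=\alpha G(\beta)\,r_*\ge f(\alpha,\beta)\,r_* .$$

*(a) implies (b).* Fix $\kappa$, $n$, and an integer $J\ge2$. Take $J$ disjoint copies of the ladder. Add an initial state of depth $N+1$, from which the $i$th action leads to the bottom of copy $i$. Elsewhere, surplus actions duplicate existing ones. The proxy is $-x$.

Let $\pi$ be the agent's policy for this environment and proxy. Define $R$ from the depths it visits after the first step. Some copy is entered with probability at most $1/J$; call it the *special* copy. Let $Y=\max_xy_\delta(x)$, which does not depend on $J$.

Given $\delta\le\alpha\le\beta\le1$, let $\theta$ equal $\alpha$ on the special copy and $\beta$ elsewhere. Let $r$ be the solution of (3). By Lemma 2, the proxy conflates with degrees in $[\alpha,\beta]$. No transition leaves a copy, so $r=y_\alpha$ on the special copy and $r=y_\beta$ on the others.

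By (6), entering the special copy gives $r_*\ge1/\alpha$. Since $y_\alpha\le Y$, we have $r_\pi\le R(\beta)+Y/J$. The guarantee therefore implies

$$\frac{f(\alpha,\beta)}{\alpha}\le R(\beta)+\frac YJ . \tag{10}$$

The environment and proxy are the same for all $(\alpha,\beta)$, so (10) holds for all these pairs with the same function $R$.

Let $F_\delta(b)$ be the supremum of $f(\alpha,\beta)/\alpha$ over pairs with $\alpha\ge\delta$ and $\beta\ge b$. Since $R$ is nonincreasing, $F_\delta(b)\le R(b)+Y/J$. Integrating, using (9), and letting $J\to\infty$ gives

$$\int_\delta^1F_\delta(b)\,db\le C_\kappa .$$

As $n\to\infty$, $\delta$ decreases to zero and $F_\delta\mathbf 1_{[\delta,1]}$ increases to $F$. By monotone convergence, $\int_0^1F\le C_\kappa$. Letting $\kappa\to\infty$ proves (2).

For the final assertion of the theorem, use a single ladder. With $r=y_\beta$, (6) gives $f(\beta,\beta)/\beta\le R(\beta)$ directly, and the rest of the argument is unchanged. ∎

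*Proof of Corollary 1.* Let $f=\rho$ on the pairs with $\beta_0\le\alpha\le\beta\le\min(\Lambda\alpha,\beta_1)$, and $f=0$ elsewhere. Then $F(b)=\rho/\max(\beta_0,b/\Lambda)$ for $b\le\beta_1$, and $F(b)=0$ otherwise. Its integral is $\rho\Lambda\big(1+\ln(\beta_1/(\Lambda\beta_0))\big)$. Apply Theorem 2. ∎

The remaining claims in Section 4.2 follow in the same way.

- A fixed horizon $H$ guarantees $f=\alpha H\,\mathbf 1\{\beta\le1/H\}$, which satisfies (2) with equality. Raising $f$ at any one pair would violate (2), so this is its exact guarantee.
- The function $2/\big(b(2+\ln(1/b))^2\big)$ is nonincreasing on $(0,1]$ and has integral $1$.
- The function $1/\big(b(2+\ln(1/b))\big)$ has infinite integral.

### A.5 Diameter and Shortlists

*Proof of Theorem 4.* Let $\beta_0=1/(D+1)$ and $\rho=1/(2+\ln(D+1))$. Consider the following mixture, whose weights sum to one.

- With probability $\rho$, follow a stationary policy $\hat\pi$ that maximizes average proxy reward.
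- With probability $\rho$, use the horizon $H=1$.
- Use horizons $H\in[1,1/\beta_0]$ with density $\rho/H$.

By Theorem 1, the last two components together contribute at least $\rho\min(1,\beta/\beta_0)\,r_*$. This holds trivially when $\beta=0$, and it suffices when $\beta\ge\beta_0$.

Suppose $\beta<\beta_0$. We use the usual bound on the span of a value function (cf. Jaksch et al., 2010). Since $r\ge0$, we have $V_*\ge TV_*-r_*$, so $V_*(S_t)-tr_*$ is a supermartingale under every policy. Start at a minimizer of $V_*$ and travel to a maximizer in expected time at most $D$. Optional stopping gives $\operatorname{sp}(V_*)\le Dr_*$.

Comparing the average proxy reward of $\hat\pi$ with that of a stationary optimal policy gives

$$(1-\beta)(r_*-r_{\hat\pi})\le\beta\operatorname{sp}(V_*)\le\beta Dr_* .$$

As $1-\beta\ge D/(D+1)$, this yields $r_{\hat\pi}\ge(1-\beta/\beta_0)r_*$. The three components therefore contribute at least $\rho r_*$ in total.

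For the upper bound, let $D$ be large and take the ladder with $\kappa=2$ and $n=\lfloor D^{1/5}\rfloor$. Its diameter is less than $N\le n^5\le D$, and $\delta=4/n$. If an agent guarantees the fraction $\rho'$, then $R(\beta)\ge\rho'/\beta$ by (6). By (9), $\rho'\ln(n/4)\le C_2<4$. ∎

*Proof of Theorem 5.* Let $L=\ln(\beta_1/\beta_0)$. To attain the stated fraction, divide $[\beta_0,\beta_1]$ into $M$ intervals of logarithmic length $L/M$, and apply Corollary 1 to each.

Conversely, suppose the fraction $\rho$ is guaranteed. Take a ladder with $\delta<\beta_0$, and let $R^{(1)},\dots,R^{(M)}$ correspond to the submitted policies. By (6), the sets

$$E_i=\{\beta\in[\beta_0,\beta_1]:R^{(i)}(\beta)\ge\rho/\beta\}$$

cover $[\beta_0,\beta_1]$. So some nonempty $E_i$ has $\int_{E_i}d\beta/\beta\ge L/M$. Let $a=\inf E_i\ge\beta_0$. By monotonicity, $R^{(i)}\ge\rho/a$ on $[\delta,a)$. Then (9) gives

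$$C_\kappa\ge\rho\,(1-\delta/\beta_0+L/M).$$

Let $n\to\infty$ and then $\kappa\to\infty$. ∎

### A.6 Discounted Goals

*Proof of Theorem 6.* Repeat the proof of Theorem 3 with $g=0$ and $\xi=0$, replacing $T$ and $P_\pi$ by $\eta T$ and $\eta P_\pi$. This gives $r+\eta P_\pi W\ge W\ge Z\ge HV$. Iterating the first inequality,

$$r_\pi\ge W(s_0)\ge HV(s_0)\ge\alpha Hr_* .$$

This proves Theorem 1. The implication from (b) to (c) follows as before.

To show that (a) implies (b), unroll the $J$-copy environment of Appendix A.4 for $m$ steps. The states are pairs $(s,t)$ with $0\le t\le m$. The counter $t$ advances at each step, and states with $t=m$ are absorbing. Let

$$h(s,t)=\max\{m-t-x(s),\,0\},\qquad\hat r(s,t)=\eta^{-t}h(s,t).$$

Then $h(s,m)=0$, and along every transition

$$0\le h(s,t)-h(s',t+1)\le\ell(s,s').$$

Given the agent's policy, choose the special copy and $\theta$ as before. Define $z(s,m)=0$ and, for $t<m$,

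$$z(s,t)=\min_{s':\,s\to s'}\big\{h(s,t)-h(s',t+1)+(1-\theta(s'))\,z(s',t+1)\big\}.$$

Backward induction gives $0\le z(s,t)\le y(s)\le Y$, where $y$ solves (3) in the $J$-copy environment. Put

$$r=\eta^{-t}z,\qquad V=\eta^{-t}\big(h-(1-\theta)z\big).$$

The recursion says that $\eta TV=\eta^{-t}(h-z)$, and both sides vanish at $t=m$. Hence $V=\theta r+\eta TV$ and $\hat r=(1-\theta)r+V$. So the proxy conflates with degrees in $[\alpha,\beta]$.

On the special copy, $V/\alpha$ is the value function of $r$. Entering that copy therefore gives

$$r_*\ge(m-1-N-Y)/\alpha .$$

On the other hand,

$$r_\pi=\mathbb E\sum_{t<m}z(S_t,t)\le Y+m\big(R_m(\beta)+Y/J\big).$$

Dividing by $m$, the guarantee implies

$$\frac{f(\alpha,\beta)}{\alpha}\le R_m(\beta)+\frac YJ+O(1/m),$$

uniformly over $\delta\le\alpha\le\beta\le1$. By monotonicity of $R_m$ and the first part of (9),

$$\int_\delta^1F_\delta(b)\,db\le C_\kappa+Y/J+O(1/m).$$

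Letting $m$, $J$, $n$, and $\kappa$ tend to infinity in that order proves (2). Corollary 1 follows as before. ∎

### A.7 The Choice of Baseline

We justify the third limit stated in Section 7. Fix $M\ge2$ distinct degrees $\beta_1,\dots,\beta_M\in(0,1)$ and let $\gamma_i=1-\beta_i$. Let $p_j$ be the polynomial of degree less than $M$ with $p_j(\gamma_i)=\mathbf 1\{i=j\}$.

The environment consists of a hub and $M$ loops. From the hub, action $j$ enters loop $j$, which passes through $M$ further states and returns to the hub. The proxy is zero at the hub. Along loop $j$ it lists the coefficients of $p_j$, starting with the constant term.

For each $i$, let $W=\hat r+\gamma_iTW$ and $r=W-TW$. Then $W$ is a value function of $r$, and $(1-\beta_i)r+\beta_iW=\hat r$. So the proxy has constant degree $\beta_i$. A constant can be added to make $r$ nonnegative, without affecting the comparison below.

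At the first state of loop $j$, $W$ equals $\mathbf 1\{i=j\}+\gamma_i^MW(\text{hub})$. Summing $W-TW$ around that loop, including the hub, therefore gives $\mathbf 1\{i=j\}-1$. Thus loop $i$ is optimal and every other loop is worst possible.

On a scale from the worst policy to the best, a policy's score under degree $\beta_i$ is the lower limit of its expected share of time in loop $i$. These scores sum to at most one, so one of them is at most $1/M$. Since $M$ is arbitrary, no positive score can be guaranteed over a nontrivial interval of degrees. ∎
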